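\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lfree}{L_{\mathrm{free}}}
\newcommand{\Lfix}{L_{\mathrm{fix}}}

\begin{document}

\title{Universality and Optimal Size of Stochastic Reservoir Computers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stochastic echo state network with $L$ nodes and $m$ outcomes per node offers $m^L$ outcome probabilities to a linear readout. Ehlers, Nurdin and Soh gave a sufficient condition for these networks to be universal, with no bound on their size. We find a necessary and sufficient condition, and we show that the exponentially many probabilities are useful for approximation. For smooth non-polynomial activations obeying two nondegeneracy conditions, the number of nodes needed to approximate all Lipschitz fading memory functionals to accuracy $\eps$ is asymptotically the base-$m$ metric entropy of the input space, up to a constant factor in $\eps$. For inputs in $\R^n$ and memory decaying as $\lambda^t$, it is $(1+o(1))\,n\ln^2(1/\eps)/(2\ln m\,\ln(1/\lambda))$. One reservoir of this size serves every target, and training the reservoir cannot lower the leading constant. Polynomial activations need at least of order $1/\eps$ nodes. We also prove a lower bound on the number of runs that a small network requires.
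\end{abstract}

A reservoir computer drives a fixed dynamical system with an input sequence and trains only a linear function of its state. Deterministic echo state networks (ESNs) can approximate every functional with fading memory in this way \cite{GrO,GoO}. Ehlers, Nurdin and Soh \cite{ENS} studied reservoirs whose nodes fire at random, with the probabilities of the joint outcomes as the readout. The appeal of the model is that the number of these probabilities is exponential in the number of nodes.

The main theorem of Ref.~\cite{ENS} says that stochastic ESNs are universal if some linear functional of the activation probabilities, taken from a certain invertible subspace, is strictly monotonic near zero. It leaves two questions open. The first is which activations are universal. The second is whether the exponentially many probabilities allow a smaller device. The Stone--Weierstrass argument gives no size bound, and the Supplementary Information of Ref.~\cite{ENS} expressly leaves undecided whether these probabilities can be used effectively.

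Our principal result is that they can, at the best possible exponent. A fixed feature space that approximates all Lipschitz functionals to accuracy $\eps$ needs one dimension for each of the $N$ input histories that are distinguishable at that scale. We construct stochastic ESNs that succeed with about $\log_m N$ nodes, and we prove a matching lower bound which holds even if the reservoir is chosen after the target. We also determine exactly which activations are universal. The model is that of Ref.~\cite{ENS}, with no bias term and with preactivations confined to a fixed interval.

Several earlier results are related. Shin, Teo and Jeong \cite{STJ} obtain exponentially many Fourier modes of a static input from exponentially scaled qubit rotations. Gonon, Mart\'inez-Pe\~na and Ortega \cite{GMO} approximate Barron-type state-space systems with $O(\log(1/\eps))$ qubits, using $O(\eps^{-2})$ trained gate parameters and feeding back expectation values. Here the reservoir is independent of the target, the activation is general, and the only memory is one sampled outcome per node. Pan, Hutter and B\"olcskei \cite{PHB} show that trained deterministic recurrent networks attain the metric entropy of Lipschitz fading memory classes. Ehlers et al.\ \cite{atom} give rates for a different device, a linear optical reservoir with a polynomial readout. Hu et al.\ \cite{Hu} and Polloreno \cite{Pol} study the loss of capacity caused by sampling noise.

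\subsection*{Stochastic Echo State Networks}

Fix a set $\Xi\subset\R$ of $m\ge2$ outcomes, and let $\xi_*$ be one of largest modulus. An \emph{activation} is a continuous family $\varrho(\zeta)=(\varrho_\xi(\zeta))_{\xi\in\Xi}$, $|\zeta|\le R$, of probability vectors such that $\varrho(\zeta_1)^\top\varrho(\zeta_2)>0$ for all $\zeta_1,\zeta_2$. These are the standing assumptions of Ref.~\cite{ENS}. We write $\Gamma(\zeta)$ for a fresh random draw from $\varrho(\zeta)$.

After rescaling, the inputs lie in the unit ball $U$ of the $1$-norm on $\R^n$. Fix weights $1=w_1\ge w_2\ge\dots>0$ tending to zero. The set $K$ of histories $u=(u_{-t})_{t\ge1}$ with entries in $U$ is compact in the norm $\|u\|_w=\sup_t w_t\|u_{-t}\|_1$.

A \emph{network} with $L$ nodes is a pair of matrices $(A,B)$ such that $Ax+Bv\in[-R,R]^L$ for all $x\in\Xi^L$ and $v\in U$. It evolves by
\begin{equation}
x_{k+1,i}=\Gamma\big((Ax_k+Bu_k)_i\big),\qquad i=1,\dots,L .
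\end{equation}
The law $P_k$ of $x_k$ obeys $P_{k+1}=p(u_k)P_k$, and the transition matrices $p(v)$ contract uniformly \cite{ENS}. Every initial law in the remote past therefore gives the same $P_0(u)$, which is continuous on $K$. A readout $W:\Xi^L\to\R$ defines the functional
\begin{equation}
G_{A,B,W}(u)=W^\top P_0(u)=\E_u W(x_0).
\end{equation}
For fixed $(A,B)$ these functionals form the \emph{feature space} of the network. The union of all feature spaces is the class $\mathcal G^\varrho_w$, which is \emph{universal} if it is dense in $C(K)$. Distances between functions are always uniform distances.

\section*{Results}

\subsection*{Universality of Stochastic ESNs}

Universality depends only on the preactivations that a network can reach without input. Call $a\in\R^L$ \emph{allowed} if $|a\cdot x|\le R$ on $\Xi^L$. Let $\Xi_r$ be the set of outcomes that have positive probability for some $|\zeta|\le r$, and put
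\[
\kappa(r)=\sup\{a\cdot x:\ L\ge1,\ a\in\R^L\text{ allowed},\ x\in\Xi_r^L\}.
\]
The function $\kappa$ is nondecreasing and takes finitely many values. Hence the sequence $R_0=0$, $R_{j+1}=\kappa(R_j)$ is nondecreasing and reaches a value $R_*=\kappa(R_*)$ after finitely many steps. In the usual case $\varrho_{\xi_*}(0)>0$ we simply have $R_*=R$. We have $R_*=0$ exactly when $\Gamma(0)=0$ almost surely.

We call $\varrho$ \emph{even} on an interval if $\varrho(\zeta)=\varrho(-\zeta)$ there. We call it \emph{mirror symmetric} if, in addition, $\Gamma(\zeta)$ and $-\Gamma(\zeta)$ have the same law there.

\begin{theorem}[Universality]\label{thm:univ}
Let $\varrho$ be any activation.
\begin{enumerate}
\item[(a)] If $R_*>0$, then $\mathcal G_w^\varrho$ is universal if and only if $\varrho$ is neither constant nor mirror symmetric on $[-R_*,R_*]$.
\item[(b)] If $R_*=0$, then $\mathcal G_w^\varrho$ is universal if and only if there is no neighborhood of $0$ on which $\varrho$ is even.
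\end{enumerate}
\end{theorem}

If some $V^\top\varrho$ is strictly monotonic near $0$, then $\varrho$ is even on no neighborhood of $0$. Theorem~\ref{thm:univ} thus contains Theorem~1 of Ref.~\cite{ENS}, and it shows that neither monotonicity nor the invertible subspace is needed.

\subsection*{Optimal Size of Stochastic ESNs}

Let $\mathrm{Lip}_w$ be the set of $F:K\to\R$ with $|F(u)-F(v)|\le\|u-v\|_w$. Let $\Lfix(\eps)$ be the least size of a single network whose feature space has an element within $\eps$ of every $F\in\mathrm{Lip}_w$. Let $\Lfree(\eps)\le\Lfix(\eps)$ be the least size that suffices when the network may depend on $F$. Define
\begin{equation}
H(\eps)=n\sum_{t:\,w_t>\eps}\log_m\frac{w_t}{\eps}.
\end{equation}
By volume comparison, the number of $\eps$-balls needed to cover $K$ lies between $m^{H(\eps)}$ and $m^{H(\eps/3)}$. In this sense $H$ is the metric entropy of the inputs.

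\begin{definition}
An activation is \textbf{regular} if
\begin{enumerate}
\item[(R1)] $\varrho_\xi(0)>0$ for all $\xi\in\Xi$;
\item[(R2)] the matrix $M=(\varrho_\xi(\alpha\xi'))_{\xi,\xi'\in\Xi}$ is invertible for some $\alpha$ with $|\alpha\xi_*|\le R$;
\item[(R3)] on some open interval $J\subseteq(-R,R)$, the mean $f(\zeta)=\E\,\Gamma(\zeta)$ is $C^\infty$ and is not a polynomial.
\end{enumerate}
\end{definition}

For $\Xi=\{0,1\}$ we have $f=\varrho_1$ and $\det M=f(\alpha)-f(0)$, so (R2) follows from (R3).

\begin{theorem}[Optimal Size]\label{thm:size}
Let $C=5nm^5$. For every regular activation and every weight sequence, as $\eps\to0$,
\begin{equation}
(1-o(1))\,H(2\eps)\ \le\ \Lfree(\eps)\ \le\ \Lfix(\eps)\ \le\ (1+o(1))\,H(\eps/C).
\end{equation}
The lower bound holds for every activation, regular or not.
\end{theorem}

For $w_t=\lambda^{t-1}$ the sum defining $H$ is an arithmetic series, and the two bounds agree:
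\begin{equation}\label{eq:geom}
\Lfree(\eps)\sim\Lfix(\eps)\sim\frac{n\ln^2(1/\eps)}{2\ln m\,\ln(1/\lambda)} .
\end{equation}
For $w_t=t^{-a}$ both sizes are of exact order $\eps^{-1/a}$. A fixed deterministic reservoir with an affine readout needs at least $m^{H(2\eps)}-1$ nodes for the same task, so the saving is exponential. This comparison and a bound for arbitrary continuous targets appear as corollaries in the Methods section.

\subsection*{Limits on the Exponential Saving}

The saving in Eq.~\eqref{eq:geom} is lost for polynomial activations, and it has a price when the probabilities are estimated by sampling.

\begin{theorem}[Degree and Shot Noise]\label{thm:limits}
For each $0<\eps\le1/2$ there is a target $F_\eps\in\mathrm{Lip}_w$ with the following properties, for every network with $L$ nodes and every readout $W$.
\begin{enumerate}
\item[(a)] If all $\varrho_\xi$ are polynomials of degree at most $d$ and $G_{A,B,W}$ is within $\eps$ of $F_\eps$, then $dL\ge\lfloor1/(2\eps)\rfloor$.
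\item[(b)] Let all $\varrho_\xi$ be positive and real analytic on $[-R,R]$. Let $\hat y$ be the average of $W(x_0)$ over $S$ independent runs. If $\E_u|\hat y-F_\eps(u)|^2\le\eps^2$ for all $u\in K$, then
\[
1+\ln S\ \ge\ c\min\Big\{\frac1\eps,\ \frac1{L\eps^2}\Big\},
\]
where $c>0$ depends only on $\varrho$.
\end{enumerate}
\end{theorem}

\subsection*{Examples}

The qubit reservoir network of Ref.~\cite{ENS} has $\varrho_1(\zeta)=\sin^2(\zeta+\pi/4)$ with $R<\pi/4$. Its stochastic optical network has $\varrho_1(\zeta)=1-e^{-(\zeta+d)^2}$ with $R<d$. Both activations are regular, so both designs obey Eq.~\eqref{eq:geom} with $m=2$. Both also satisfy the hypothesis of Theorem~\ref{thm:limits}(b).

For any $\Xi$, the softmax activation $\varrho_\xi(\zeta)\propto e^{\zeta\xi}$ is regular. Indeed, $(e^{\alpha\xi\xi'})$ is a generalized Vandermonde matrix for $\alpha\neq0$, and $f$ extends to a bounded nonconstant analytic function on $\R$. In contrast, take $\Xi=\{-1,0,1\}$, $R=1$ and $\varrho_{\pm1}(\zeta)=(1+\zeta^2)/6$. This activation is nonconstant but mirror symmetric, so it is not universal.

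\section*{Discussion}

With exact probabilities, the $m^L$ readouts of a well-chosen stochastic ESN are as good for Lipschitz targets as the best linear space of that dimension, up to a constant factor in the accuracy and a factor $1+o(1)$ in the exponent. For geometric memory, the leading term of the optimal size depends on a regular activation only through its number of outcomes.

Our reservoirs are specially designed, and their readouts amplify very small signals. Theorem~\ref{thm:limits}(b) shows that this cost is unavoidable for the two hardware designs above. A network of the size in Eq.~\eqref{eq:geom} needs $e^{\Omega(1/\eps)}$ runs on some target, and a number of runs polynomial in $1/\eps$ forces $L=\Omega(\eps^{-2}/\log(1/\eps))$. We do not claim that this tradeoff is sharp. We also leave open the leading constant for power-law memory and the optimal size for activations that are not regular.

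\section*{Methods}

We first prove Theorem~\ref{thm:univ} by deciding when the class separates points. For Theorem~\ref{thm:size} we build encoders which store $m^r$ functions of one input value in $r+1$ nodes, and then attach delay lines to them. We finish with the noise analysis.

\subsection*{Polynomial Algebra}

We use the following observation from Ref.~\cite{ENS}. Two networks placed side by side evolve independently, so sums and products of their functionals are functionals of the combined network. Thus $\mathcal G_w^\varrho$ is an algebra containing the constants. By the Stone--Weierstrass theorem, it is universal if and only if it separates the points of $K$.

\subsection*{Separation}

Let $X\in\Xi^L$ be the stationary state of an \emph{input-free} network, meaning one with $B=0$. Put
\[
\mathcal A=\Big\{(a,b)\in\R^L\times\R:\ \max_{x\in\Xi^L}|a\cdot x|+|b|\le R\Big\}.
\]
This set is convex and symmetric, and $0$ is an interior point. A \emph{probe} consists of an input-free network and finitely many further nodes $\Gamma(a_i\cdot X+b_is)$, with $(a_i,b_i)\in\mathcal A$, which read a scalar $s\in[-1,1]$. It \emph{distinguishes} $s$ from $s'$ if the joint law of the further nodes differs for the two values.

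\begin{lemma}\label{lem:probe}
If $\varrho$ satisfies the criterion in Theorem~\ref{thm:univ}, then any $s\ne s'$ in $[-1,1]$ are distinguished by some probe.
\end{lemma}

\begin{proof}
Suppose that no probe distinguishes $s$ from $s'$.

First let $R_*=0$. We may assume $|s'|\le|s|$, so that $\mu=s'/s\in[-1,1)$. Probes with $a=0$ give $\varrho(\zeta)=\varrho(\mu\zeta)$ for $|\zeta|\le R|s|$. If $\mu=-1$, then $\varrho$ is even near $0$. Otherwise iteration and continuity make $\varrho$ constant near $0$, and hence even. This contradicts the criterion.

Now let $R_*>0$. Call $x\in\Xi^L$ \emph{rich} if every $\zeta\in(-R_*,R_*)$ equals $a\cdot x$ for some allowed $a$.

\emph{Step 1: some input-free state $X^*$ takes a rich value $x^*$ with positive probability.}
Suppose that every element of $\Xi_r$ occurs among the coordinates of $x$. Given an allowed $a'$ and $x'\in\Xi_r^{L'}$, move each weight $a'_j$ to a coordinate of $x$ with value $x'_j$, adding weights that land together. The result is an allowed $a$ with $a\cdot x=a'\cdot x'$. By scaling, every $|\zeta|<\kappa(r)$ is of the form $a\cdot x$.

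A network of $m$ isolated nodes displays all of $\Xi_{R_0}$ with positive probability. Suppose that some input-free network has a state $x$ of positive probability displaying all of $\Xi_{R_j}$. By continuity, each $\xi\in\Xi_{R_{j+1}}$ has $\varrho_\xi(\zeta)>0$ for some $|\zeta|<R_{j+1}$. For each such $\xi$, add a node with an allowed row $a$ satisfying $a\cdot x=\zeta$. The new nodes display all of $\Xi_{R_{j+1}}$ with positive probability. After finitely many steps we reach $\Xi_{R_*}$, which gives a rich state.

\emph{Step 2: rigidity.}
Let $\check\varrho(\zeta)$ be the law of $-\Gamma(\zeta)$, and let $\tilde\varrho$ denote either $\varrho$ or $\check\varrho$. We claim that, for $y=(x,\tau)$ with $x$ rich and $y'\in\Xi^L\times[-1,1]$, $|\tau|\le1$,
\begin{equation}\label{eq:rigid}
\tilde\varrho(\omega\cdot y)=\varrho(\omega\cdot y')\ \text{ for all }\omega\in\mathcal A\quad\Longrightarrow\quad y'=\pm y .
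\end{equation}
Every $|\zeta|<R_*$ equals $\omega\cdot y$ for an interior point $\omega$ of $\mathcal A$. If $y\notin\R y'$, we can move $\omega$ so as to change $\omega\cdot y$ and fix $\omega\cdot y'$. Then $\tilde\varrho$ is locally constant on $(-R_*,R_*)$, which the criterion excludes. So $y'$ is a nonzero multiple of $y$. Let $\mu$ be that multiple or its reciprocal, chosen with $|\mu|\le1$. Since reflection is an involution, $\tilde\varrho(\zeta)=\varrho(\mu\zeta)$, and hence $\varrho(\zeta)=\varrho(\mu^2\zeta)$, for $|\zeta|<R_*$. As $\varrho$ is continuous and nonconstant there, $|\mu|=1$.

\emph{Step 3: symmetry.}
Fix an input-free state $X$. The outcome probabilities of the probes built on $X$ are all the mixed moments of the random function $\omega\mapsto\varrho(\omega\cdot(X,s))$. This random function takes finitely many values, so by polynomial interpolation its moments determine its law. That law is therefore the same for $s$ and $s'$.

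Let $x$ be rich. By Eq.~\eqref{eq:rigid} and $s\neq s'$, the function attached to $(x,s)$ can equal the one attached to $(x',s')$ only if $(x',s')=-(x,s)$. For $X=X^*$ and $x=x^*$ such an equality must occur, so $\varrho$ is even on $[-R_*,R_*]$. In general we obtain $\Pr(X=x)\le\Pr(X=-x)$. Equality holds, because $-x$ is rich whenever it belongs to $\Xi^L$.

Apply this to $X^*$ and to $(X^*,X')$, where $X'$ is the state of any independent input-free network. Every $(x^*,x')$ is rich, so $X'$ and $-X'$ have the same law. In particular, any finite family of nodes $\Gamma(a_i\cdot X^*)$ has a symmetric joint law. By the moment argument, $a\mapsto\varrho(a\cdot X^*)$ and $a\mapsto\check\varrho(a\cdot X^*)$ have the same law. Hence there is an $x'$ with $\check\varrho(a\cdot x^*)=\varrho(a\cdot x')$ for all allowed $a$. Eq.~\eqref{eq:rigid}, with last coordinates $0$, gives $x'=\pm x^*$. Since $\varrho$ is even, $\check\varrho=\varrho$ on $[-R_*,R_*]$. So $\varrho$ is mirror symmetric, a contradiction.
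\end{proof}

\subsection*{Proof of Theorem \ref{thm:univ}}

\begin{proof}[Sufficiency]
Let $u,v\in K$ with $u_{-t,j}\ne v_{-t,j}$. A suitable probe reading input coordinate $j$ is a network whose laws at time $1-t$ differ under $u$ and $v$. It remains to show that a difference at time $k<0$ can be carried to time $k+1$ by enlarging the network.

For each node $i$ and each ordered pair $\xi\ne\xi'$, attach a probe which reads $x_{k,i}/\xi_*$ and distinguishes $\xi/\xi_*$ from $\xi'/\xi_*$. Give each probe its own input-free network. Some function $h_{i,\xi,\xi'}$ of its further nodes at time $k+1$ has mean $1$ when $x_{k,i}=\xi$ and mean $0$ when $x_{k,i}=\xi'$. The probes are independent given the original state $x_k$. For each $x$, the product $\prod_i\prod_{\xi'\ne x_i}h_{i,x_i,\xi'}$ therefore has mean $\Pr(x_k=x)$. So the law of the enlarged network at time $k+1$ determines the original law at time $k$. By induction the class separates $u$ and $v$.
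\end{proof}

\begin{proof}[Necessity]
Each row $(a,b)$ of a network satisfies $\max_x|a\cdot x|\le R-\|b\|_\infty$. Let $R_*>0$, and consider inputs with $\|u_k\|_1\le R_*/R$ for all $k$. For $x\in\Xi_{R_*}^L$, the identity $\kappa(R_*)=R_*$ gives
\[
|a\cdot x+b\cdot u_k|\le(R-\|b\|_\infty)\frac{R_*}{R}+\|b\|_\infty\frac{R_*}{R}=R_* .
\]
A chain started from $\varrho(0)^{\otimes L}$ thus stays in $\Xi_{R_*}^L$ and uses only preactivations in $[-R_*,R_*]$. If $\varrho$ is constant there, all these inputs give the same $P_0$. If $\varrho$ is mirror symmetric there, every law of the chain is invariant under $x\mapsto-x$. The transition probabilities from $(x,u_k)$ and $(-x,-u_k)$ also agree, so induction gives $P_0(u)=P_0(-u)$.

Let $R_*=0$, and take $u_{-1}=\pm se_1$ with all earlier inputs zero. Then $x_{-1}=0$, and the last preactivations have modulus at most $R|s|$. If $\varrho$ is even near $0$, the two inputs give the same $P_0$ for small $s$.
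\end{proof}

\subsection*{Encoders}

In this subsection and the next, $\varrho$ is regular. We temporarily permit a bias $c$ in a preactivation $c+z$, provided that $|c|+|z|\le R$ always holds. Lemma~\ref{lem:delay} will remove the biases.

An \emph{encoder} is a random experiment depending on $s\in[-1,1]$. It draws independent \emph{seeds} $\sigma_1,\dots,\sigma_\ell$ from $\varrho(0)$ and produces one \emph{output} $y$. A \emph{direct} encoder has $y=\Gamma(c+a\cdot\sigma+bs)$. A \emph{layered} encoder first draws \emph{sensors} $\nu_j=\Gamma(c_j+a_j\cdot\sigma+b_js)$ and then sets $y=\Gamma(c+a\cdot\nu)$. The \emph{size} of an encoder is its total number of seeds, sensors and outputs. For $r\le\ell$, define the linear space
\[
E_r=\big\{s\mapsto\E_s[\,y\,\phi(\sigma_1,\dots,\sigma_r)\,]\ :\ \phi:\Xi^r\to\R\big\}.
\]

For each $N$, there is a point of $J$ at which none of $f,f',\dots,f^{(N)}$ vanishes. To see this, take an interval where $f^{(N)}$ has no zero. By Rolle's theorem, the lower derivatives have finitely many zeros there.

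Let $\mathcal R_{p,k}$ be the closure in $C[-1,1]$ of the set of sums $\sum_{l=1}^kc_lf^{(p)}(\zeta_l+b_ls)$ with $\zeta_l\pm b_l\in J$. This set contains every polynomial of degree less than $k$, by a standard argument for shallow networks \cite{LLPS,Mha}. Choose $\zeta$ with $f^{(p+d)}(\zeta)\ne0$ for all $d<k$. The $d$th difference in $l$ of the $k$ functions $f^{(p)}(\zeta+l\eta s)$, $0\le l<k$, divided by $\eta^d$, tends to $s^df^{(p+d)}(\zeta)$ as $\eta\to0$.

\begin{lemma}[Products]\label{lem:prod}
Let $g_{i,p}\in\mathcal R_{p,k}$ for $1\le i\le\ell$ and $1\le p<m$, and let $g_{i,0}=1$. For every $\delta>0$ there is a layered encoder with $\ell$ seeds and at most $m^2k\ell$ sensors such that, for all $r\le\ell$, each product $\prod_{i\le r}g_{i,p_i}$ with $0\le p_i<m$ is within $\delta$ of $E_r$.
\end{lemma}

\begin{proof}
Uniformly in $\xi\in\Xi$ and $s$,
\[
a^{-p}\sum_{l=0}^p(-1)^{p-l}\binom pl f(\zeta+la\xi+bs)\ \longrightarrow\ \xi^pf^{(p)}(\zeta+bs)\qquad(a\to0).
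\]
So there is a linear combination $Z_i$ of at most $m^2k$ sensors, reading only $\sigma_i$ and $s$, for which $\E_s[Z_i\mid\sigma_i]$ is arbitrarily close to $\sum_{p=1}^{m-1}\sigma_i^pg_{i,p}(s)$. We use different sensors for different $i$, so that the pairs $(\sigma_i,Z_i)$ are independent.

By (R1) and the invertibility of the Vandermonde matrix, there are functions $\chi_1,\dots,\chi_{m-1}$ on $\Xi$ with $\E[\chi_p(\sigma_i)\sigma_i^{p'}]=\delta_{pp'}$ for $0\le p'<m$. In particular they have mean zero. The functions $\tilde g_{i,p}(s)=\E_s[Z_i\chi_p(\sigma_i)]$ can be made arbitrarily close to $g_{i,p}$. Put $\tilde g_{i,0}=1$, and fix the sensors so that every product of the $\tilde g_{i,p_i}$ is within $\delta/2$ of the corresponding product of the $g_{i,p_i}$.

Choose $\zeta_1\in J$ with $f^{(d)}(\zeta_1)\ne0$ for $0\le d\le\ell$, and let $y=\Gamma(\zeta_1+\theta\sum_iZ_i)$ for small $\theta>0$. Given $p_1,\dots,p_r$, let $I=\{i\le r:p_i\ne0\}$, $d=|I|$ and $\phi=\prod_{i\in I}\chi_{p_i}(\sigma_i)$. Expand $f(\zeta_1+\theta\sum_iZ_i)$ to order $d$. A monomial that omits some $Z_i$ with $i\in I$ contributes nothing to $\E_s[y\phi]$, because $\chi_{p_i}(\sigma_i)$ is then an independent factor of mean zero. Only $\prod_{i\in I}Z_i$ remains, and so
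\[
\E_s[y\phi]=\theta^df^{(d)}(\zeta_1)\prod_{i\in I}\tilde g_{i,p_i}(s)+O(\theta^{d+1})
\]
uniformly in $s$. Divide by $\theta^df^{(d)}(\zeta_1)$ and take $\theta$ small enough for all of the finitely many products.
\end{proof}

\begin{lemma}[Exponential Degree]\label{lem:mono}
For all $\ell\ge1$ and $\delta>0$ there is an encoder with $\ell$ seeds and at most $m^2\ell$ sensors such that, for all $r\le\ell$, each monomial $s^d$ with $0\le d<m^r$ is within $\delta$ of $E_r$.
\end{lemma}

\begin{proof}
We use two facts about smooth functions $h_1,\dots,h_D$ on an open interval. First, if they are linearly independent on every open subinterval, their Wronskian is nonzero on a dense open set. Otherwise, take a subinterval where it vanishes and the least $j$ for which the Wronskian of $h_1,\dots,h_j$ vanishes identically there. On a smaller interval, $h_j$ solves the linear differential equation with fundamental system $h_1,\dots,h_{j-1}$, which contradicts independence.

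Second, suppose that the Wronskian is nonzero at $v_0$. For each $d<D$, some linear combination $h$ satisfies $h(v_0+v)=v^d+O(v^D)$. Hence
\begin{equation}\label{eq:zoom}
\eta^{-d}h(v_0+\eta s)\longrightarrow s^d\quad\text{uniformly on }[-1,1]\text{ as }\eta\to0 .
\end{equation}
This is the flat limit familiar from kernel interpolation \cite{DF}.

An \emph{exponential polynomial} is a finite sum $\sum_\mu q_\mu(v)e^{\mu v}$, with nonzero polynomials $q_\mu$ and distinct complex \emph{frequencies} $\mu$. This representation is unique. There are two cases.

\emph{Case 1: on some open interval $J'\subseteq J$, $f$ equals an exponential polynomial with a nonzero frequency.}
Fix $\zeta_0\in J'$, and let $f_p(v)$ be the exponential polynomial that equals $f^{(p)}(\zeta_0+v)$ near $0$. It also has a nonzero frequency.

Let $V$ be a finite-dimensional space of exponential polynomials, with all frequencies in a finite set $\Lambda$. For large $\beta$, the sets $\beta\mu+\Lambda$ are pairwise disjoint as $\mu$ ranges over $0$ and the frequencies of $f_p$. Then, for every nonzero $g\in V$, the product $f_p(\beta v)g(v)$ has a frequency outside $\Lambda$. So $V+f_p(\beta\,\cdot)V$ has dimension $2\dim V$.

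Starting from the constants, we may therefore choose numbers $\beta_{i,p}$, for $i\le\ell$ and $1\le p<m$, so that all products of distinct functions $h_{i,p}(v)=f_p(\beta_{i,p}v)$ are linearly independent. This use of separated scales is related to exponential encoding \cite{STJ}. Put $h_{i,0}=1$. For each $r\le\ell$, the $m^r$ products $\prod_{i\le r}h_{i,p_i}$ are independent entire functions. Choose $v_0$ at which all $\ell$ Wronskians are nonzero, so close to $0$ that every $\zeta_0+\beta_{i,p}v_0$ lies in $J'$.

For small $\eta$ and $p\geq1$, the function $g_{i,p}(s)=h_{i,p}(v_0+\eta s)$ belongs to $\mathcal R_{p,1}$. By Eq.~\eqref{eq:zoom}, we can fix $\eta$ so that each required monomial is within $\delta/2$ of a combination of the products $\prod_{i\le r}g_{i,p_i}$. Now apply Lemma~\ref{lem:prod} with $k=1$ and a small enough tolerance.

\emph{Case 2: there is no such interval.}
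Let $D=m^\ell$, and choose an open interval $J'\subseteq J$ on which $f^{(D)}$ has no zero. Suppose that $f,\dots,f^{(D-1)}$ were dependent on a subinterval. Then $f$ would be an exponential polynomial there, hence a polynomial, and its degree would be at least $D$. But these derivatives would then be nonzero polynomials of distinct degrees, a contradiction. So there is $\zeta_0\in J'$ at which the Wronskian of $f,\dots,f^{(m^r-1)}$ is nonzero for every $r\le\ell$. By Eq.~\eqref{eq:zoom}, fix a small $\eta$ such that each required monomial is within $\delta/2$ of a combination of the functions $f^{(d)}(\zeta_0+\eta s)$, $d<m^r$.

Choose $a\in\R^\ell$ such that $\sigma\mapsto a\cdot\sigma$ is injective on $\Xi^\ell$, and take the direct encoder $y=\Gamma(\zeta_0+\eta s+\theta\,a\cdot\sigma)$. Let $\phi$ be the indicator of a value of $(\sigma_1,\dots,\sigma_r)$, divided by its probability, which is positive by (R1). This shows that $E_r$ contains
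\[
s\mapsto\E f\Big(\zeta_0+\eta s+\theta z+\theta\sum_{i>r}a_i\sigma_i\Big)
\]
for $m^r$ distinct numbers $z$. A divided difference in $z$ of order $d<m^r$, multiplied by $d!\,\theta^{-d}$, tends uniformly to $f^{(d)}(\zeta_0+\eta s)$ as $\theta\to0$. A small $\theta$ completes the proof.
\end{proof}

\subsection*{Delay Lines}

Delay lines are also used for deterministic ESNs \cite{GoO}. Ours are noisy, and the readout undoes the noise by inverting a tensor product of stochastic matrices, as in measurement error mitigation \cite{Bra}.

\begin{lemma}\label{lem:delay}
Take finitely many encoders $e$, each assigned to an input coordinate $j(e)$. For each, take integers $r_{e,1}\ge\dots\ge r_{e,T_e}\ge1$, not exceeding its number of seeds, with $T_e\le T$. There is a network without biases, of size at most
\[
T+1+\sum_e\Big(\mathrm{size}(e)+\sum_{t\le T_e}(r_{e,t}+1)\Big),
\]
whose feature space contains every product $\prod_e\prod_{t\le T_e}g_{e,t}(u_{-t,j(e)})$ in which each $g_{e,t}$ either equals $1$ or belongs to the space $E_{r_{e,t}}$ of $e$.
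\end{lemma}

\begin{proof}
The \emph{core} of the network has one node for each seed, sensor and output, and one \emph{clock} node. The seeds and the clock have zero preactivation. The other nodes are wired as in their encoders, with each bias $c$ replaced by a weight $c/\xi_*$ from the clock. All preactivations then lie in $[-R,R]$.

Let $\Omega$ be the event that the clock equals $\xi_*$ at times $-T,\dots,-1$. Its probability is positive and does not depend on $u$. Given $\Omega$, each pair $(e,t)$ performs the experiment $e$ with $s=u_{-t,j(e)}$. It uses the seeds at time $-t$, the sensors or direct output at time $1-t$, and the layered output at time $2-t$. Different pairs use different draws, so these experiments are conditionally independent.

Call the output $y_{e,t}$. For a layered encoder with $t=1$, the output is not yet available at time $0$. In that case let $y_{e,1}=f(c+a\cdot\nu)$, computed from the sensors at time $0$, which leaves the relevant expectations unchanged. The required product now equals $\E_u\Phi$, where
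\[
\Phi=\frac{\mathbf 1_\Omega}{\Pr(\Omega)}\prod_{(e,t):\,g_{e,t}\ne1}y_{e,t}\,\phi_{e,t}
\]
and $\phi_{e,t}$ is a function of the first $r_{e,t}$ seeds of $e$ at time $-t$.

To record a core node $i$ for $\tau$ steps, attach to it a chain of $\tau$ nodes, each reading its predecessor with the weight $\alpha$ from (R2). At time $0$, the $t$th node of the chain holds $x_{-t,i}$ passed through the channel $M^t$. Different pairs $(i,t)$ use disjoint draws, and the chains do not affect the core. Thus $P_0$ is the image of the joint law of the present core state and the recorded values under a tensor product of powers of $M$. This map is invertible, so the mean of any function of those variables lies in the feature space.

To evaluate $\Phi$, record the clock for $T$ steps, the output of $e$ for $T_e$ steps, and seed $i$ of $e$ for $\#\{t:r_{e,t}\ge i\}$ steps. The last numbers sum over $i$ to $\sum_tr_{e,t}$.
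\end{proof}

\subsection*{Proof of Theorem \ref{thm:size}}

Since all weights are positive, $\log(1/\eps)=o(H(\eps))$. We use two classical results of Jackson type \cite[Chapter 7]{DL}.
\begin{enumerate}
\item[(J1)] For integers $q\ge2$ and $N\ge1$, there is an even probability density $\mathcal K$ on $[-\pi,\pi]$ which is a trigonometric polynomial of degree less than $N$ and whose $q$th absolute moment is at most $(C_q/N)^q$.
\item[(J2)] For $k\ge10$, every $g\in C^8[-1,1]$ is within $O(k^{-8}\|g^{(8)}\|_\infty)$ of a polynomial of degree less than $k$.
\end{enumerate}

\begin{proof}[Upper bound]
We work at accuracy $5n\eps$ and rescale at the end. The plan is to replace $u$ by a nearby random history $Y$ for which $\E F(Y)$ is almost a combination of the products in Lemma~\ref{lem:delay}. Fix an integer $q\ge5$. All asymptotic statements refer to $\eps\to0$ with $q$ fixed, and are uniform in $F$ and $u$.

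\emph{Step 1: recent and remote lags.}
Let $h_t=\log_m(w_t/\eps)$, $N(r)=\#\{t:h_t>r\}$ and $T=N(0)$, so that $T\to\infty$. We have $\sum_{r\ge1}N(r)\le H(\eps)/n$. The sum of $1/r$ over the integers in $[\frac1q\log_mT,\frac14\log_mT]$ tends to $\ln(q/4)$. Let $\ell$ minimize $rN(r)$ over these integers, and put $T_1=N(\ell)$ and $D=m^\ell$. Then
\begin{equation}\label{eq:split}
n\ell T_1\le\frac{1+o(1)}{\ln(q/4)}H(\eps),\qquad T^{1/q}\le D\le T^{1/4}.
\end{equation}
Call the lags $t\le T_1$ \emph{recent} and the lags $T_1<t\le T$ \emph{remote}. The entries $Y_{t,j}\in[-1,1]$ will be independent, with laws depending only on $s=u_{-t,j}$. We set $Y_{t,j}=0$ for $t>T$.

\emph{Step 2: recent lags.}
Let $r_t=\lceil h_t\rceil+2\ell$, and take $\mathcal K$ from (J1) with $N=m^{r_t}$. Write $s=\cos\vartheta$. Let $Y_{t,j}=\cos\varphi$, where $\varphi\in[-\pi,\pi]$ has density $\frac12(\mathcal K(\varphi-\vartheta)+\mathcal K(\varphi+\vartheta))$. This density is a polynomial in $s$ of degree less than $m^{r_t}$. Also,
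\[
w_t\big(\E|Y_{t,j}-s|^q\big)^{1/q}\le C_qw_tm^{-r_t}\le C_q\eps T^{-2/q}.
\]
The expected maximum of $w_t|Y_{t,j}-u_{-t,j}|$ over the recent lags is therefore at most $(nT)^{1/q}C_q\eps T^{-2/q}=o(\eps)$.

\emph{Step 3: remote lags.}
Let $r_t=\lceil h_t\rceil\le\ell$. List $\{0,\dots,m-1\}^\ell$ in reflected Gray code order as $\gamma_0,\dots,\gamma_{D-1}$. Consecutive words differ in one digit, and the words with any given prefix are consecutive. Fix a smooth $\Lambda:[0,1]\to[0,1]$ which equals $0$ near $0$ and $1$ near $1$. Write $D(s+1)/2=l+\tau$, with $l\in\{0,\dots,D-1\}$ and $\tau\in[0,1]$. Draw the word $\gamma_l$ with probability $\Lambda(\tau)$, and the word $\gamma_{\max(l-1,0)}$ otherwise.

At most one digit of this word is random, so its digits are independent. The probability $\psi_{i,p}(s)$ that digit $i$ equals $p$ is smooth, with $\|\psi_{i,p}^{(8)}\|_\infty=O(D^8)$. Keep the first $r_t$ digits, let $l_0$ be the first index whose word has that prefix, and set $Y_{t,j}=-1+2l_0/D$. Then
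\[
w_t|Y_{t,j}-s|\le w_t\,\frac2D\,(Dm^{-r_t}+1)\le4w_tm^{-r_t}\le4\eps .
\]

\emph{Step 4: a finite-dimensional approximation.}
Let $F\in\mathrm{Lip}_w$. Feature spaces contain the constants, so we may assume $F(0)=0$. Extend $F$ to histories in $[-1,1]^n$ with the same Lipschitz constant. By Steps 2 and 3,
\[
|\E F(Y)-F(u)|\le\E\|Y-u\|_w\le4n\eps+o(\eps).
\]
Let $k=\lceil T^{1/2}\rceil$. By (J2), each $\psi_{i,p}$ with $p\ge1$ is within $O((D/k)^8)=O(T^{-2})$ of a polynomial $g_{i,p}$ of degree less than $k$. In $\E F(Y)$, replace these digit probabilities by $g_{i,p}$, and replace $\psi_{i,0}$ by $1-\sum_{p\ge1}g_{i,p}$. Call the result $F^\sharp(u)$.

At most $nT\ell$ digits are involved. Their joint law has been replaced by a signed measure of total mass $1$, at $\ell^1$-distance at most $(1+O(T^{-2}))^{nT\ell}-1=O(\ell/T)$. With the other entries fixed, $F$ oscillates by at most $2n\eps D$ in the remote entries, since $w_t\le\eps D$ there. The replacement thus costs $O(\eps D\ell/T)=o(\eps)$, and $\|F^\sharp-F\|_\infty\le4n\eps+o(\eps)$.

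Put $g_{i,0}=1$. Every $F^\sharp$ lies in the span $\mathcal T$ of finitely many \emph{basic products}, which have one factor for each pair $(t,j)$ with $t\le T$. For a recent lag the factor is $u_{-t,j}^d$ with $d<m^{r_t}$. For a remote lag it is $\prod_{i\le r_t}g_{i,p_i}(u_{-t,j})$.

\emph{Step 5: the network.}
Use two encoders for each input coordinate. The first comes from Lemma~\ref{lem:mono} with $r_1$ seeds, and it keeps $r_t$ seeds at each recent lag. It has size $O(\log(T/\eps))$, and it is omitted if $T_1=0$. The second comes from Lemma~\ref{lem:prod} applied to the polynomials $g_{i,p}\in\mathcal R_{p,k}$. It has size $O(k\ell)=o(T)$. It keeps all $\ell$ seeds at the recent lags, where its factor is $1$, and $r_t$ seeds at the remote lags.

By Lemma~\ref{lem:delay}, the feature space comes arbitrarily close to all basic products as the tolerance $\delta$ of the encoders tends to $0$, and the size bound does not depend on $\delta$. The functions $F^\sharp$ form a bounded subset of $\mathcal T$, so they have bounded coefficients in a basis of basic products. Hence a single choice of $\delta$ approximates all of them within $\eps/2$. For small $\eps$ the total error is at most $5n\eps$.

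The number of nodes is at most
\begin{align*}
&T+o(T)+O(\log(1/\eps))+n\sum_{t\le T}(h_t+2)+nT_1(3\ell+1)\\
&\qquad\le H(\eps)+5nT+3n\ell T_1+o(H(\eps)).
\end{align*}
Since $H(\eps)+5nT\le H(\eps/m^5)$, Eq.~\eqref{eq:split} gives
\[
\limsup_{\eps\to0}\frac{\Lfix(5n\eps)}{H(\eps/m^5)}\le1+\frac3{\ln(q/4)} .
\]
Letting $q\to\infty$ proves the upper bound.
\end{proof}

For the lower bound we count sign patterns, a standard method in nonlinear approximation. Warren's theorem \cite{War} states that $N$ real polynomials of degree at most $d$ in $Q\le N$ variables realize at most $(4edN/Q)^Q$ sign vectors in $\{\pm1\}^N$.

\begin{proof}[Lower bound]
Let $T=\#\{t:w_t>2\eps\}$. For $t\le T$, volume comparison gives a set $U_t\subset U$ of $N_t=\lceil(w_t/2\eps)^n\rceil\ge2$ points at mutual distances greater than $2\eps/w_t$. Consider the histories with $u_{-t}\in U_t$ for $t\le T$ and $u_{-t}=0$ for $t>T$. Their number is
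\[
N=\prod_{t\le T}N_t\ge\max\{2^T,\ m^{H(2\eps)}\},
\]
and their mutual distances exceed $2\eps$. For some $\eps'>\eps$, every assignment of the values $\pm\eps'$ to them extends to a member of $\mathrm{Lip}_w$. Suppose that $L=\Lfree(\eps)$ is finite. After padding with isolated nodes, the networks with $L$ nodes realize all $2^N$ sign vectors on these histories.

On these histories the output is $W^\top p(u_{-1})\cdots p(u_{-T})P_{-T}$, with a common vector $P_{-T}$. Treat the following as free variables: the entries of $W$, the entries of $P_{-T}$, and the numbers $\varrho_\xi((Ax+Bv)_i)$ for $\xi\in\Xi$, $x\in\Xi^L$, $i\le L$ and $v\in\bigcup_tU_t$. There are at most $Q=2LTN_1m^{L+1}$ of them, and each output is a polynomial in them of degree $d=LT+2$.

By Warren's theorem, either $N<Q$ or $2^{N/Q}\le4edN/Q$. Since $2^x\ge x^2/2$ for $x\ge0$, we have $N\le8edQ$ in both cases. We may assume $L\le\log_mN$. Using $T\le\log_2N$, we obtain
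\[
\log_mN\le L+O(\log\log N+\log(1/\eps))=L+o(\log N).
\]
Hence $L\ge(1-o(1))H(2\eps)$.
\end{proof}

\begin{corollary}
A fixed deterministic reservoir whose affine readouts approximate all of $\mathrm{Lip}_w$ within $\eps$ has at least $m^{H(2\eps)}-1$ real-valued nodes.
\end{corollary}

\begin{proof}
The outputs on the $N$ histories above form a subspace of $\R^N$ that meets every open orthant. No nonzero vector is orthogonal to such a subspace, so its dimension is $N$. That dimension is at most the number of nodes plus one.
\end{proof}

\begin{corollary}
A network attaining $\Lfix(\eps)$ approximates every $F\in C(K)$ within $2\omega_F(\eps)$, where $\omega_F$ is the modulus of continuity of $F$ in $\|\cdot\|_w$.
\end{corollary}

\begin{proof}
Put $\omega=\omega_F(\eps)$. Since $K$ is convex, $|F(u)-F(v)|\le\omega(1+\|u-v\|_w/\eps)$. The function $u\mapsto\inf_v\{F(v)+\omega\|u-v\|_w/\eps\}$ is therefore within $\omega$ of $F$. It is $(\omega/\eps)$-Lipschitz, so it is also within $\omega$ of the feature space.
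\end{proof}

\subsection*{Noise Analysis and Proof of Theorem \ref{thm:limits}}

\begin{proof}
Let $s_j=-1+4\eps j$. Let $F_\eps(u)$ be the piecewise linear function of $u_{-1,1}$ which takes the value $2\eps(-1)^j$ at $s_j$. Then $F_\eps\in\mathrm{Lip}_w$. On the history with $u_{-1}=se_1$ and zero earlier inputs, the mean output is
\[
g(s)=\sum_{x,x'}W(x')\pi_s(x,x'),\qquad \pi_s(x,x')=P_{-1}(x)\prod_{i=1}^L\varrho_{x'_i}\big((Ax)_i+B_{i1}s\big).
\]
Here $P_{-1}$ does not depend on $s$, $|B_{i1}|\le R$, and $x$ ranges over the support of $P_{-1}$. In both parts of the theorem, $(-1)^jg(s_j)\ge\eps$ for $0\le j\le\lfloor1/(2\eps)\rfloor$.

In part (a), $g$ is a polynomial of degree at most $dL$ with at least $\lfloor1/(2\eps)\rfloor$ sign changes. This proves the claim.

In part (b), the variance of $W(x_0)$ is at most $S\eps^2$ for every input. The functions $\varrho_\xi$ extend holomorphically to a neighborhood of $[-R,R]$, where they still sum to $1$. Uniformly in $\zeta\in[-R,R]$ and small complex $z$,
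\[
\sum_\xi\frac{|\varrho_\xi(\zeta+z)|^2}{\varrho_\xi(\zeta)}=1+\sum_\xi\frac{|\varrho_\xi(\zeta+z)-\varrho_\xi(\zeta)|^2}{\varrho_\xi(\zeta)}=1+O(|z|^2).
\]
So there are constants $0<\tau_0\le1$ and $C_0$, depending only on $\varrho$, such that $\sum_{x,x'}|\pi_{s+z}|^2/\pi_s\le e^{2C_0L|z|^2}$ for $s\in[-1,1]$ and $|z|\le\tau_0$. Since $\pi_{s+z}$ has total mass $1$, the Cauchy--Schwarz inequality gives
\[
|g(s+z)-g(s)|=\Big|\sum_{x,x'}\big(W(x')-g(s)\big)\pi_{s+z}(x,x')\Big|\le\eps\sqrt S\,e^{C_0L|z|^2}.
\]

Let $k=\lfloor\ln S\rfloor+1$ and $\tau=2e\eps k$. If $\tau>\tau_0$, then $k>\tau_0/(2e\eps)$ and we are done. Otherwise $s_0,\dots,s_k\in[-1,1]$. The $k$th difference of $g$ on these points has modulus at least $2^k\eps$, and it equals $(4\eps)^kg^{(k)}(s)$ for some $s\in[-1,1]$. Cauchy's estimate on the circle of radius $\tau$ gives
\[
2^k\eps\le(4\eps)^k\,k!\,\tau^{-k}\,\eps\sqrt S\,e^{C_0L\tau^2}\le(2/e)^k\,\eps\,e^{k/2}\,e^{C_0L\tau^2}.
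\]
Thus $k/2\le4e^2C_0L\eps^2k^2$, and so $1+\ln S\ge k\ge1/(8e^2C_0L\eps^2)$.
\end{proof}

For binary nodes, the three theorems combine as follows.

\begin{corollary}
Let $\Xi=\{0,1\}$ and $w_t=\lambda^{t-1}$, and let $\varrho$ be a $C^\infty$ activation with $0<\varrho_1(0)<1$. If $\varrho_1$ is constant, then $\mathcal G_w^\varrho$ is not universal. If $\varrho_1$ is a nonconstant polynomial, then $\mathcal G_w^\varrho$ is universal and $\Lfree(\eps)=\Omega(1/\eps)$. In all other cases Eq.~\eqref{eq:geom} holds with $m=2$.
\end{corollary}

\begin{proof}
Here $R_*=R$, and $\varrho$ is not mirror symmetric because $\varrho_1(0)>0$. The first two statements follow from Theorems~\ref{thm:univ} and \ref{thm:limits}(a). In the remaining case $\varrho$ is regular, and Theorem~\ref{thm:size} applies.
\end{proof}

\end{document}
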